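# About synchronization over switching networks when each agent chooses its own gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casadei, Marconi and Isidori synchronize identical Lipschitz agents of order $d$, in prime form and with an input-to-state stable attractor, by a high-gain coupling in which all agents use the same gain parameter. We ask whether each agent may instead pick its own parameter above a common threshold. For their Riccati design, suitably tuned, this is possible for every finite set of directed graphs exactly when $d\le 3$ if the topology is fixed and connected, $d\le 2$ under a dwell time, and $d=1$ under their average dwell time. Disconnected intervals are assumed bounded. In every order, a suitable design tolerates parameters between a large $g$ and $e^{\alpha\tau g}$, where $\tau$ is the average dwell time. For $d\ge2$, only the constant $\alpha$ can be improved.

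## I. Introduction

High-gain output coupling synchronizes nonlinear agents that exchange a single scalar signal. It was developed for fixed topologies in [2], [4]. Casadei, Marconi and Isidori [1], [3] extended it to switching topologies that may be disconnected for bounded times, under an average dwell-time condition [5]. Their control law is decentralized except in one respect: all agents share one high-gain parameter $g$. Since every sufficiently large $g$ works, one might expect that announcing a lower bound would be enough.

Unequal gains have been studied in other forms. In [6] each agent multiplies a common gain matrix by its own scalar, which amounts to reweighting the graph. A change of $g$, by contrast, changes the direction of the gain vector. In [7] the coupling matrices differ, but they are fixed before a common strength is increased, and the graph is fixed and undirected. Frequency-domain and phase conditions [8], [9] treat heterogeneous linear agents on fixed graphs. Multiparameter singular perturbation theory [10] handles several fast time scales under a D-stability hypothesis. To our knowledge, none of these works decides whether the results of [1]–[3] hold for independently chosen parameters.

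In this work we settle that question. For the Riccati design of [1], the answer depends on the order of the agents and on the class of switching signals:

| Topology | Largest order allowing arbitrary individual gains | Obstruction in the next order |
|---|---|---|
| fixed | 3 | phase cancellation between agents |
| dwell time | 2 | peaking rectified by the nonlinearity |
| average dwell time | 1 | peaking interrupted by a switch |

The first limit can be removed by a different, graph-dependent gain vector. The other two persist for every gain vector that stabilizes the nonzero Laplacian modes. The positive results rest on a resolvent estimate that is uniform over all ratios of the gains. The switching examples exploit the peaking phenomenon [11].

## II. Basic facts and problem statement

Let $\mathcal T$ be a finite set of directed graphs on $N$ nodes. In each of them, $a_{kj}\ge0$ weights the flow of information from $j$ to $k$, and the Laplacian is given by $(Ly)_k=\sum_j a_{kj}(y_k-y_j)$. In the examples, $j\to k$ means $a_{kj}=1$. A topology is *connected* if some node reaches all the others.

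A *root component* is a strongly connected set of nodes that receives no edge from outside. We use three standard facts.

- Every nonempty set of nodes that receives no edge from outside contains a root component.
- Each root component $\mathcal R$ carries weights $\omega_k>0$, with sum one, such that $\sum_{k\in\mathcal R}\omega_k(Ly)_k=0$ for all $y$.
- If the topology is connected, then $\ker L$ is spanned by $\mathbf 1$.

The agents are
$$\dot w_k=Sw_k+B\phi(w_k)+u_k,\qquad y_k=Cw_k,\qquad w_k,u_k\in\mathbb R^d, \tag{1}$$
where $S$ is the upper shift matrix, $B=\mathrm{col}(0,\dots,0,1)$ and $C=(1\ 0\cdots0)$. They are coupled by
$$u_k=K_k\nu_k,\qquad \nu=-Ly,\qquad K_k=D_{g_k}K_0, \tag{2}$$
where $D_g=\mathrm{diag}(g,\dots,g^d)$ and $L$ is the active Laplacian. The law of [1] is the case $g_1=\dots=g_N$. We write $\underline g=\min_k g_k$ and $\bar g=\max_k g_k$.

The $i$-th topology is active for a time $\Delta T_i\ge0$. As in [1], empty intervals are inserted so that odd indices correspond to connected topologies and even indices to disconnected ones.

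## III. Main assumptions

**Assumption 1.** The function $\phi$ is globally Lipschitz, with constant $\bar\phi$. System (1) is input-to-state stable with respect to $u_k$, relative to a compact set $W$ that is invariant for $u_k=0$.

The goal is global asymptotic stability of
$$\mathbf W=\{(w_1,\dots,w_N):\ w_1=\dots=w_N\in W\}.$$

Given $\tau>0$, $T_0>0$ and $n_0\ge0$, we distinguish three classes of switching signals.

- $\Sigma_{\rm av}$ is the class of [1]. Here $\Delta T_i\le T_0$ for even $i$, and
$$\sum_{m=0}^{n}\Delta T_{i_0+2m}\ge\tau(n-n_0)\qquad\text{for all } n\ge0 \text{ and all odd } i_0. \tag{3}$$
- $\Sigma_{\rm dw}$ consists of the signals of $\Sigma_{\rm av}$ in which every nonzero $\Delta T_i$ is at least $\tau$.
- $\Sigma_{\rm fix}$ consists of the constant connected topologies.

We say that $K_0$ *allows individual gains* on a class $\Sigma$ if the following holds. For every $\phi$ satisfying Assumption 1, and all $T_0$ and $n_0$, there exist $\tau$ and $g^\star$ such that $\mathbf W$ is globally asymptotically stable for all $g_1,\dots,g_N\ge g^\star$ and every signal in $\Sigma$.

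## IV. Main results

The *Riccati gains* of [1], [2] are the vectors $K_0=PC^T$, where $P>0$ solves
$$SP+PS^T-2\mu PC^TCP+aI=0 \tag{4}$$
for some $\mu,a>0$. We call $K_0$ *admissible* if $S-\lambda K_0C$ is Hurwitz for every nonzero eigenvalue $\lambda$ of every Laplacian in $\mathcal T$. By (4), a Riccati gain is admissible when $\mu\le\mathrm{Re}\,\lambda$ for all these eigenvalues.

**Proposition 1.** *Fix $d$. The statement "every finite set $\mathcal T$ has an admissible Riccati gain that allows individual gains on $\Sigma$" is true*

- *for $\Sigma=\Sigma_{\rm fix}$ if and only if $d\le3$;*
- *for $\Sigma=\Sigma_{\rm dw}$ if and only if $d\le2$;*
- *for $\Sigma=\Sigma_{\rm av}$ if and only if $d=1$.*

*If any admissible $K_0$ may replace the Riccati gain, the first statement is true for all $d$ and the other two are unchanged.* ◁

This will follow from two quantitative results. Write $K_0=c\,\mathrm{col}(\kappa_1,\dots,\kappa_d)$ with $\kappa_1=1$, and set
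$$p(s)=\sum_{j=1}^d\kappa_js^{d-j},\qquad f(\theta,\sigma)=\frac{\theta^d\,p(\sigma)}{p(\theta\sigma)}.$$
We call $p$ *compatible* with $\mathcal T$ if it is Hurwitz and, for every root component $\mathcal R$ of every topology,
$$\sum_{k\in\mathcal R}\omega_kf(\theta_k,\sigma)\ne0\quad\text{whenever }\ \mathrm{Re}\,\sigma\ge0,\ \ \theta_k\in[0,1],\ \ \max_{k\in\mathcal R}\theta_k=1. \tag{5}$$

**Lemma 1.** *If $d\le3$, every $p$ with positive coefficients is compatible with every $\mathcal T$. For any $d$ and $\mathcal T$, the polynomial $\prod_{j=1}^{d-1}(s+\rho^j)$ is compatible with $\mathcal T$ for large $\rho$.*

**Proposition 2.** *Let $p$ be compatible with $\mathcal T$. There are $c^\star,\alpha>0$, depending only on $p$ and $\mathcal T$, with the following property. For every $c\ge c^\star$, every $\phi$ satisfying Assumption 1, and all $\tau,T_0,n_0$, there is $g^\star$ such that $\mathbf W$ is globally asymptotically stable whenever $\underline g\ge g^\star$ and one of the following holds:*

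1. *the signal is in $\Sigma_{\rm fix}$;*
2. *the signal is in $\Sigma_{\rm dw}$ and $d\le2$;*
3. *the signal is in $\Sigma_{\rm av}$ and $(d-1)\ln\bar g\le\alpha\tau\underline g/4$.* ◁

The two switching examples below use parameters that satisfy
$$g\ge1,\qquad g\tau\ge1+\ln g,\qquad \ln G\ge\Lambda g\tau . \tag{6}$$
For any $\tau$ and $\Lambda$, this holds for every large $g$ and all $G\ge e^{\Lambda g\tau}$.

**Proposition 3.** *Let $\phi$ be globally Lipschitz. In each of the following cases, some solution has an unbounded difference between two outputs.*

1. *Let $d\ge4$. There is an integer $R$, depending only on $d$, such that divergence occurs on the undirected unweighted star with $R^2$ leaves, for every Riccati gain and every large $g$, when the centre uses $g$ and the leaves use $Rg$.*

2. *Let $d\ge3$, and suppose that $\phi(w)+\phi(-w)-\epsilon|B^Tw|$ is bounded below for some $\epsilon>0$. Let $\mathcal T$ consist of $\{1\to2,\ 2\to1,\ 1\to3\}$ and $\{1\to3,\ 3\to2\}$, and let $K_0$ be admissible. There is $\Lambda=\Lambda(d,\phi,K_0)$ such that, under (6), the gains $g_1=g_2=G$, $g_3=g$ give divergence for some signal in $\Sigma_{\rm dw}$.*

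3. *Let $d\ge2$, and let $\mathcal T$ consist of $\{1\to2\}$ and $\{2\to1\}$. Let $K_1,K_2\in\mathbb R^d$ be any vectors such that the eigenvalues of $S-K_1C$ have modulus at least $G$ and those of $S-K_2C$ have modulus at most $g$. There is $\Lambda=\Lambda(d,\bar\phi)$ such that, under (6), every initial state with $w_1\ne w_2$ gives divergence for some signal in $\Sigma_{\rm av}$.* ◁

All topologies in Proposition 3 are connected, and the signals are valid for all $T_0$ and $n_0$. Item 2 applies to
$$\phi(w)=-Fw+\epsilon\big(\sqrt{1+(B^Tw)^2}-1\big), \tag{7}$$
with $S-BF$ Hurwitz and $\epsilon$ small. These agents satisfy Assumption 1 with $W=\{0\}$, so they synchronize when left uncoupled.

Item 3 applies to (2) with any admissible $K_0$, with $G$ and $g$ proportional to $g_1$ and $g_2$. The restriction $\ln\bar g=O(\tau\underline g)$ in Proposition 2 is therefore sharp up to its constant for every $d\ge2$. By item 2, for $d\ge3$ it remains sharp under a dwell time.

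In the proofs, $M$ denotes positive constants that may change from line to line. They never depend on the gain parameters, on $\tau$, on time or on the initial state.

### Proof of Lemma 1

For $d=1$ we have $f=\theta$, and there is nothing to prove. Let $d\in\{2,3\}$. Positive coefficients make $p$ Hurwitz. For real $\sigma\ge0$, all terms in (5) are nonnegative and one is positive. If $\mathrm{Re}\,\sigma\ge0$ and $\mathrm{Im}\,\sigma>0$, then $\mathrm{Im}\,p(\theta\sigma)>0$ for all $\theta>0$. Hence $\sum\omega_k\theta_k^d/p(\theta_k\sigma)$ has negative imaginary part. The case $\mathrm{Im}\,\sigma<0$ follows by conjugation.

For the second claim put $x_j=\sigma/\rho^j$. For $\theta>0$,
$$f(\theta,\sigma)=\theta\prod_{j=1}^{d-1}\frac{x_j+1}{x_j+1/\theta},$$
so $|f|\le\theta$ when $\mathrm{Re}\,\sigma\ge0$. Let $2\theta_0$ be the least of all the weights $\omega_k$, and let $\theta\ge\theta_0$. The number $(x_j+1)(\bar x_j+1/\theta)$ has real part at least $1+|x_j|^2$ and imaginary part at most $|x_j|/\theta_0$ in modulus. At most one $j$ satisfies $\rho^{-1/2}<|x_j|<\rho^{1/2}$. Therefore
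$$|\arg f|\le\arctan(1/\theta_0)+d/(\theta_0\sqrt\rho)<\pi/2$$
for large $\rho$.

In (5), a term with $\theta_k=1$ contributes at least $2\theta_0$. The other terms with $\theta_k\ge\theta_0$ have nonnegative real part. The remaining ones have total modulus at most $\theta_0$. The sum thus has positive real part. ∎

### Proof of Proposition 2

Define
$$\Omega_\varepsilon=\{\sigma\ne0:\ |\arg\sigma|\le\pi/2+\varepsilon\ \text{ or }\ |\sigma|\le\varepsilon\},\qquad h(\sigma)=\frac{\sigma^d}{p(\sigma)},\qquad \zeta_k=\frac{h(s/g_k)}{c}.$$
If $s\in\underline g\,\Omega_\varepsilon$, then $s/g_k\in\Omega_\varepsilon$ for every $k$. The following estimate is the core of the proof.

**Lemma 2.** *There are $\varepsilon\in(0,1)$, $c^\star$ and $M$, depending only on $p$ and $\mathcal T$, such that the following holds for every topology, all $c\ge c^\star$, all $g_k>0$ and all $s\in\underline g\,\Omega_\varepsilon$. If $y,r\in\mathbb C^N$ satisfy*
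$$(Ly)_k=\zeta_k(r_k-y_k),\qquad k=1,\dots,N, \tag{8}$$
*then $|y|\le M|r|$.*

*Proof.* For small $\varepsilon$, the polynomial $p$ has no zero in the closure of $\Omega_\varepsilon$. There $|p(\sigma)|$ is comparable to $(1+|\sigma|)^{d-1}$, so
$$|h(\sigma)-\sigma|\le M,\qquad |\sigma^{d-j}/p(\sigma)|\le M\ \ (1\le j\le d),\qquad |f(\theta,\sigma)|\le M\theta\ \ (0\le\theta\le1). \tag{9}$$
The first bound gives
$$\mathrm{Re}\,\zeta_k\ge-\varepsilon|\zeta_k|-M/c. \tag{10}$$

As $\sigma\to\infty$, we have $f(\theta,\sigma)\to\theta$ uniformly for $\theta$ bounded away from zero. By the last bound in (9), the convergence is uniform on $[0,1]$. So the sum in (5) is bounded away from zero for large $|\sigma|$. By (5) and compactness, it is bounded away from zero on all of $\Omega_\varepsilon$ once $\varepsilon$ is small enough.

Given a root component $\mathcal R$, put $g_{\mathcal R}=\min_{k\in\mathcal R}g_k$, $\sigma=s/g_{\mathcal R}$ and $\theta_k=g_{\mathcal R}/g_k$. Then $\zeta_k=f(\theta_k,\sigma)h(\sigma)/c$ for $k\in\mathcal R$, and hence
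$$\Big|\sum_{k\in\mathcal R}\omega_k\zeta_k\Big|\ge\frac1M\max_{k\in\mathcal R}|\zeta_k|>0. \tag{11}$$
The constants in (9)–(11) remain valid when $\varepsilon$ is decreased.

Suppose now that the lemma is false. Then, for one topology, there is a sequence of solutions of (8) with $\varepsilon\to0$, $c\to\infty$, $r\to0$ and $\max_k|y_k|=1$. Pass to a subsequence along which $y\to y^*$ and each $\zeta_k$ tends either to infinity or to a finite limit $\zeta_k^*$. By (10), $\mathrm{Re}\,\zeta_k^*\ge0$.

If $\zeta_k\to\infty$, then (8) gives $y_k^*=0$. A node with $|y_k^*|=1$ therefore satisfies
$$\Big(\zeta_k^*+\sum_ja_{kj}\Big)y_k^*=\sum_ja_{kj}y_j^* .$$
Taking moduli forces $\zeta_k^*=0$, and then $y_j^*=y_k^*$ whenever $a_{kj}>0$. So the set of nodes where $y^*$ takes this value receives no edge from outside. It follows that $y^*$ equals a constant $\bar y$ of modulus one on some root component $\mathcal R$.

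By (8), $\sum_{\mathcal R}\omega_k\zeta_k(r_k-y_k)=0$. Thus
$$\Big|\sum_{\mathcal R}\omega_k\zeta_k\Big|=\Big|\sum_{\mathcal R}\omega_k\zeta_k(\bar y-y_k+r_k)\Big|=o\big(\max_{\mathcal R}|\zeta_k|\big),$$
which contradicts (11). ∎

Fix $c\ge c^\star$ and a topology, and let $\underline g\ge1$. With $\mathbf w=\mathrm{col}(w_1,\dots,w_N)$, the network reads
$$\dot{\mathbf w}=A\mathbf w+\mathrm{col}\big(B\phi(w_k)\big),\qquad A=I_N\otimes S-\mathrm{blkdiag}(K_k)(L\otimes C).$$
Let $\Pi=(I_N-\mathbf 1\mathbf 1^T/N)\otimes I_d$ and $\mathbf z=\Pi\mathbf w$. The subspace $\ker\Pi$ is invariant under $A$. For an $Nd\times Nd$ matrix $X$, let $[X]_{ij}$ be the $N\times N$ block that maps the $j$-th components of the agents to their $i$-th components.

*Step 1: the resolvent.* Let $s\in\underline g\,\Omega_\varepsilon$, $\sigma_k=s/g_k$ and $(sI-A)\mathbf w=\mathbf v$. Componentwise,
$$sw_{k,j}=w_{k,j+1}+c\kappa_jg_k^j\nu_k+v_{k,j},\qquad w_{k,d+1}=0 .$$
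Dividing by $s^j$ and summing over $j\ge i$ gives
$$s^{1-i}w_{k,i}=\sum_{j\ge i}\big(c\kappa_j\sigma_k^{-j}\nu_k+s^{-j}v_{k,j}\big). \tag{12}$$
For $i=1$ this says $y_k=\nu_k/\zeta_k+r_k$, where $r_k=\sum_js^{-j}v_{k,j}$. That is equation (8), so $|\nu_k|\le M|\zeta_k||r|$ by Lemma 2. Moreover, $c\sigma_k^{-j}\zeta_k=\sigma_k^{d-j}/p(\sigma_k)$ is bounded by (9). Hence (12) shows that $sI-A$ is invertible and
$$\|[(sI-A)^{-1}]_{ij}\|\le M|s|^{i-j-1},\qquad s\in\underline g\,\Omega_\varepsilon. \tag{13}$$

If the topology is connected, $\Pi(sI-A)^{-1}$ is also analytic at $s=0$. To see this, it suffices to check that $A\mathbf w\in\ker\Pi$ implies $\mathbf w\in\ker\Pi$. Let $A\mathbf w=\mathbf 1\otimes v$. The last components give $c\kappa_dg_k^d\nu_k=v_d$ for all $k$. Since $\sum_{\mathcal R}\omega_k\nu_k=0$, we get $v_d=0$ and $\nu=0$. Then all $y_k$ are equal, and $w_{k,j+1}=v_j$ for all $k$ and $j<d$.

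*Step 2: the linear flow.* Put $\alpha=\frac12\varepsilon\sin\varepsilon$. Let $\lambda=\alpha\underline g$ if the topology is connected, and $\lambda=0$ otherwise. We claim that
$$\|[\Pi e^{tA}]_{ij}\|\le Mt^{j-i}e^{-\lambda t},\qquad t>0. \tag{14}$$

We use the contour integral familiar from analytic semigroups,
$$\Pi e^{tA}=\frac1{2\pi\mathrm i}\int e^{st}\,\Pi(sI-A)^{-1}ds .$$
Take the rays $\arg s=\pm(\pi/2+\varepsilon)$, $|s|\ge1/t$, joined by the arc of radius $1/t$ that passes to the right of the origin. By (13) and the substitution $s\mapsto s/t$, we obtain the bound $Mt^{j-i}$. This proves (14) for disconnected topologies, and for connected ones when $\varepsilon\underline gt\le1$.

In the remaining case, move the contour to the same rays with $|s|\ge\varepsilon\underline g$, joined by the arc of radius $\varepsilon\underline g$ that passes to the left of the origin. On this contour $\mathrm{Re}\,s\le-|s|\sin\varepsilon$. With $x_0=\varepsilon\underline gt\ge1$, the block is bounded by
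$$Mt^{j-i}\Big(\int_{x_0}^\infty e^{-x\sin\varepsilon}x^{i-j-1}dx+e^{-x_0\sin\varepsilon}x_0^{i-j}\Big)\le Mt^{j-i}e^{-\frac12x_0\sin\varepsilon}.$$
This proves (14).

For very small times, note that $(I_N\otimes D_{\bar g})^{-1}A(I_N\otimes D_{\bar g})$ has norm at most $M\bar g$. Hence $\|e^{tA}\|\le M\bar g^{d-1}$ for $t\le1/\bar g$. Together with (14), this gives
$$n(t):=e^{(\lambda-1)t}\|\Pi e^{tA}\|\le M\min\{\bar g,\,1+1/t\}^{d-1}. \tag{15}$$
The blocks with $j=d$ involve only nonnegative powers of $t$ in (14), so
$$e^{(\lambda-1)t}\|\Pi e^{tA}(I_N\otimes B)\|\le M. \tag{16}$$

*Step 3: an integral bound for $d=2$.* Integrating (15) would lose a factor $\ln\bar g$. We use instead the following result [12, Ch. 4]. The impulse response of a stable, strictly proper rational function has $L^1$ norm at most twice the sum of its Hankel singular values, and each of these is at most its $H^\infty$ norm.

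The entries of $e^{(\lambda-1)t}\Pi e^{tA}$ are the impulse responses of the entries of $\Pi((s+1-\lambda)I-A)^{-1}$, which have degree at most $2N$. These entries are bounded by $M$ on $\mathrm{Re}\,s\ge0$. Indeed, for $d=2$ all exponents in (13) are nonpositive, which settles the disconnected case. In the connected case, $s+1-\lambda$ lies in $\underline g\,\Omega_\varepsilon\cup\{0\}$. We apply (13) outside the disc of radius $\varepsilon\underline g$ and the maximum principle inside it. Therefore
$$\int_0^\infty n(t)\,dt\le M\qquad(d=2). \tag{17}$$

*Step 4: the nonlinear flow.* Let $\bar w$ be the mean of the $w_k$. Since $\Pi e^{tA}$ vanishes on $\ker\Pi$, we may replace $\phi(w_k)$ by $\phi(w_k)-\phi(\bar w)$ in the variation of constants formula for $\mathbf z$. By (16), the function $V(t)=e^{(\lambda-1)t}|\mathbf z(t)|$ satisfies
$$V(t)\le n(t)|\mathbf z(0)|+M\bar\phi\int_0^tV .$$
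Gronwall's inequality, with (15) and (17), gives a constant $b>0$, independent of the gains, such that
$$|\mathbf z(t)|\le M\bar g^{d-1}e^{(b-\lambda)t}|\mathbf z(0)|, \tag{18}$$
$$|\mathbf z(t)|\le M(1+1/t)\,e^{(b-\lambda)t}|\mathbf z(0)|\qquad\text{if } d\le2. \tag{19}$$
Here $M\ge1$ and $b$ depend on $\bar\phi$.

*Step 5: switching.* In case 1, (18) gives exponential decay of $\mathbf z$ as soon as $\alpha\underline g>b$.

Put $\Gamma=M(1+1/\tau)$ in case 2 and $\Gamma=M\bar g^{d-1}$ in case 3. Let $t$ lie in the interval of index $2m+1$ or $2m+2$, and let $t_{\rm c}$ be the connected time elapsed before $t$. By (3) and the bound on disconnected intervals,
$$m+1\le t_{\rm c}/\tau+n_0+2,\qquad t\le t_{\rm c}+(m+1)T_0 .$$
Apply (19) or (18), respectively, to the completed nonempty intervals, and (18) to the current one. We obtain
$$|\mathbf z(t)|\le M\bar g^{d-1}\big(\Gamma^2e^{bT_0}\big)^{m+1}e^{(b-\alpha\underline g)t_{\rm c}}|\mathbf z(0)| .$$
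So $\mathbf z$ decays exponentially, uniformly over the signals, if
$$\alpha\tau\underline g>b(\tau+T_0)+2\ln\Gamma .$$
In both cases this holds for all $\underline g$ above a threshold that does not depend on $\bar g$.

Finally, for fixed gains each $|u_k|$ is bounded by a multiple of $|\mathbf z|$. Assumption 1 then gives global asymptotic stability of $\mathbf W$. ∎

### Proof of Proposition 3

For $e\in\mathbb R^d$, we denote its components by $e_1,\dots,e_d$. If $\dot e=(S-D_gK'C)e+B\psi$ and $g\ge1$, then $\xi=gD_g^{-1}e$ satisfies
$$\dot\xi=g(S-K'C)\xi+g^{1-d}B\psi,\qquad \xi_1=e_1,\qquad |\xi|\le|e|\le g^{d-1}|\xi|. \tag{20}$$

We write $E$ for quantities of the form $e^{Mg\tau}$. Under (6), these absorb constants, powers of $g$ and $e^{M\tau}$. Only finitely many of them occur, and $\Lambda$ is chosen last, so that $\sqrt G$ exceeds each of them.

**Lemma 3.** *Let $g\ge1$ and $g\tau\ge1+\ln g$, and let the $j$-th entry of $K$ be at most $Mg^j$ in modulus. Suppose that*
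$$\dot e=(S-KC)e+B\psi+u,\qquad|\psi|\le\bar\phi|e|,\qquad|u|\le\bar u,$$
*on a compact interval $J$ of length at most $3\tau$. Then:*

*(a) $\max_J|e|\le E(\min_J|e|+\bar u)$;*

*(b) every subinterval of length $\tau$ contains a time $t^*$ with $\max_J|e|\le E(|e_1(t^*)|+\bar u)$.*

*Proof.* The scaled variable satisfies $|\dot\xi|\le Mg|\xi|+\bar u$. Gronwall's inequality, applied forward and backward, gives (a).

For (b), shift time so that the subinterval starts at $0$. Let $T=h_0/g\le\tau$, with $h_0\le1$ a small constant, and take all maxima over $[0,T]$. Write $\dot e=Se+B\psi+v$ with $v=u-Ke_1$, and put $\bar v=\max|e_1|+\max|v|$. Then
$$\max|e|\le M(|e(0)|+\bar v),\qquad |e_1(t)-Ce^{tS}e(0)|\le M(T^d\max|e|+\bar v).$$
By equivalence of norms on polynomials of degree less than $d$, we have $\max|Ce^{tS}e(0)|\ge T^{d-1}|e(0)|/M$. For small $h_0$ it follows that
$$|e(0)|\le MT^{1-d}\bar v\le E(\max|e_1|+\bar u).$$
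Now apply (a). ∎

**Item 1.** We first show that $\varrho=\kappa_1\kappa_4/(\kappa_2\kappa_3)$ has a positive lower bound over all Riccati gains.

Put $q=2\mu a$, and let $\chi$ be the characteristic polynomial of $S-2\mu K_0C$. It is Hurwitz, and the return-difference identity for (4) gives
$$\chi(s)\chi(-s)=(-s^2)^d+q\sum_{j=0}^{d-1}(-s^2)^j .$$
Thus $\varrho$ is a positive continuous function of $q$. It is unchanged when the coefficients $\kappa_j$ are multiplied by a common factor or by a geometric sequence.

As $q\to0$, the polynomial $q^{-1/2}\chi(q^{1/(2d)}s)$ tends to the Hurwitz factor of $(-s^2)^d+1$. As $q\to\infty$, the polynomial $q^{-1/2}\chi(s)$ tends to the Hurwitz factor of $\sum_{j<d}(-s^2)^j$, which has degree $d-1$. So $\varrho$ has positive limits at both ends. Choose an integer $R$ with $2R/(1+R^2)<\inf\varrho$.

Give all leaves the same initial state, and let $e$ be the state of a leaf minus the state of the centre. Then (20) holds with $|\psi|\le\bar\phi|e|$ and $K_j'=c\kappa_j(R^j+R^2)$. Hence
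$$\frac{K_2'K_3'}{K_1'K_4'}=\frac{2R}{(1+R^2)\varrho}<1 .$$
The Hurwitz matrix of a real monic polynomial with all roots in the closed left half-plane is totally nonnegative [13]. For the characteristic polynomial of $H=S-K'C$, one of its minors is $K_2'K_3'-K_1'K_4'<0$. Therefore $H$ has an eigenvalue with positive real part.

Choose $\beta>0$ so that $H-\beta I$ has an unstable eigenvalue and no imaginary one. There is a symmetric $Q$, with a positive eigenvalue, such that
$$(H-\beta I)^TQ+Q(H-\beta I)\ge I .$$
For $g\ge\max\{1,2\bar\phi\|Q\|\}$, equation (20) gives $\frac{d}{dt}\xi^TQ\xi\ge2\beta g\,\xi^TQ\xi$. So $e$ is unbounded whenever $\xi(0)^TQ\xi(0)>0$. By Lemma 3(b) with $\tau=1$, so is $e_1$.

**Item 2.** The nonzero Laplacian eigenvalues are $1$ and $2$, so $S-K'C$ is Hurwitz for $K'=K_0$ and $K'=2K_0$. We recall the usual high-gain estimate. If (20) holds with such a $K'$, with a large gain $G$, and with $|\psi|\le\bar\phi|e|+\bar\psi$, then
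$$|\xi(t)|\le Me^{-\beta Gt}|\xi(0)|+MG^{-d}\bar\psi \tag{21}$$
for a constant $\beta>0$.

Suppose that at time $0$
$$\eta:=|y_1-y_2|\ge1,\qquad|\mathbf w|\le\sqrt G\,\eta. \tag{22}$$
We construct one cycle of the signal after which (22) holds again and $\eta$ has at least doubled. Put $X=G^{d-2}\eta$. Since $d\ge3$, we have $\eta\le X/G$ and $|\mathbf w(0)|\le X/\sqrt G$.

*The first topology is active on $[0,\tau]$.* Let $e=w_1-w_2$ and $m=(w_1+w_2)/2$. The error obeys (20) with gain $G$ and matrix $H=S-2K_0C$. Its scaled initial value is $\xi(0)=\pm\eta C^T+O(\eta/\sqrt G)$.

By (21), $|e_1|\le M\eta$ and $\int_0^\tau|e|\le MX$. On $[0,1/G]$,
$$\xi(t)=\pm\eta\,e^{GtH}C^T+O(\eta/\sqrt G).$$
The function $B^Te^{xH}C^T$ has derivative $-2B^TK_0$ at $x=0$, and this is nonzero because $H$ is nonsingular. Consequently
$$\int_0^{1/G}|e_d|\,dt\ge X/M. \tag{23}$$

Since $u_1+u_2=0$,
$$\dot m=Sm+\tfrac12B\big[\phi(m+e/2)+\phi(m-e/2)\big].$$
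Thus $|\dot m|\le M(1+|m|+|e|)$, and $|m|\le EX$ on $[0,\tau]$. The hypothesis on $\phi$ gives
$$\dot m_d\ge\tfrac\epsilon4|e_d|-M(1+|m|).$$
Let $t_1=G^{-1/2}$, which is at most $\tau$ by (6). Using (23), we obtain
$$m_d(t_1)\ge X/M-EX/\sqrt G .$$

Agent 3 cannot follow this rapid displacement. Lemma 3(a), with $u=K_3y_1+B\phi(0)$, gives $|w_3|\le EX$ on $[0,\tau]$. Hence $|\dot w_3|\le EX$ and $|w_3(t_1)|\le EX/\sqrt G$. Moreover, by (21),
$$|e|+|u_1|\le MG^de^{-\beta\sqrt G}\eta\le X/G\qquad\text{on }[t_1,\tau].$$
Therefore $\delta=w_1-w_3$ satisfies $|\delta(t_1)|\ge X/M$.

*The second topology is active from time $\tau$.* Now $u_1=0$. On the whole of $[t_1,3\tau]$ we have
$$\dot\delta=(S-K_3C)\delta+B\psi+u_1,\qquad|\psi|\le\bar\phi|\delta|,\qquad|u_1|\le X/G .$$
Lemma 3(b) provides $t_2\in[2\tau,3\tau]$ with
$$|y_1(t_2)-y_3(t_2)|\ge X/E. \tag{24}$$
The cycle ends at $t_2$. On $[\tau,t_2]$ agent 1 is uncoupled, so $|w_1|\le EX$. Lemma 3(a) then gives $|w_3|\le EX$.

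It remains to check that agent 2 tracks agent 3. By induction on $j<d$, the derivative $y_3^{(j)}$ equals $w_{3,j+1}$ plus a linear combination of the first $j$ components of $w_1$ and $w_3$, with coefficients at most $Mg^j$. Similarly, $y_3^{(d)}$ equals $\phi(w_3)$ plus a linear combination of all their components. Hence $Y=\mathrm{col}(y_3,\dots,y_3^{(d-1)})$ and $y_3^{(d)}$ are bounded by $EX$.

The difference $\tilde e=w_2-Y$ satisfies
$$\dot{\tilde e}=(S-D_GK_0C)\tilde e+B\big(\phi(w_2)-y_3^{(d)}\big),\qquad|\tilde e(\tau)|\le EX .$$
Apply (21) with $\bar\psi=EX$. Since $G(t_2-\tau)\ge\sqrt G$, we get $|\tilde e(t_2)|\le EX/G$. Together with (24), this yields
$$\eta':=|y_1(t_2)-y_2(t_2)|\ge X/E\ge G\eta/E,\qquad|\mathbf w(t_2)|\le EX\le E\eta' .$$
For large $\Lambda$, therefore, $\eta'\ge2\eta$ and (22) holds at $t_2$.

Repeating the cycle defines a signal whose intervals are all connected and of length at least $\tau$. Along it, $y_1-y_2$ is unbounded.

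**Item 3.** Let $e=w_1-w_2$. Under $\{1\to2\}$ we have $\dot e=(S-K_2C)e+B\psi$ with $|\psi|\le\bar\phi|e|$. Under $\{2\to1\}$ the same equation holds with $K_1$. We alternate the two topologies.

*Slow phase.* Start from any $e\ne0$ and apply $\{1\to2\}$. The $j$-th entry of $K_2$ is at most $\binom djg^j$ in modulus. By Lemma 3(b), we can stop after a time in $[2\tau,3\tau]$ so that both the initial and the final value of $|e|$ are at most $E\eta$. Here $\eta>0$ denotes the final value of $|e_1|$.

*Fast phase.* Reset the clock and apply $\{2\to1\}$. Let $\gamma\ge G$ be the spectral radius of $S-K_1C$. The entries of $K_1$ satisfy
$$|K_{1,j}|\le\tbinom dj\gamma^j,\qquad|K_{1,d}|\ge\gamma G^{d-1}.$$
The variable $\xi=\gamma D_\gamma^{-1}e$ satisfies $|\dot\xi|\le M\gamma|\xi|$ and $|\xi(0)|\le\eta+E\eta/\gamma\le2\eta$. So there is a constant $h_0\in(0,1]$ such that $|e_1(t)-e_1(0)|\le\eta/2$ on $[0,h_0/\gamma]$.

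Integrating $\dot e_d=-K_{1,d}e_1+\psi$ over this interval gives
$$(2+\bar\phi)\max|e|\ge\tfrac12h_0G^{d-1}\eta .$$
We stop when the maximum is attained. The next slow phase then ends with $\eta'\ge G^{d-1}\eta/E\ge2\eta$, so $e_1$ is unbounded.

Any $n+1$ consecutive phases contain at least $n/2$ slow ones, each lasting at least $2\tau$. Hence (3) holds for every $n_0\ge0$. ∎

### Proof of Proposition 1

Take $a=1/(2\mu)$ in (4). Then $2\mu P$ does not depend on $\mu$. So $p$ is a fixed polynomial with positive coefficients, and $c\to\infty$ as $\mu\to0$. For $d\le3$ and small $\mu$, this Riccati gain is admissible, and Lemma 1 and Proposition 2 give the three positive statements.

For general $d$, use the second polynomial of Lemma 1 with large $c$. The resulting $K_0$ is admissible, because the roots of $s^d+\lambda cp(s)$ approach those of $p$, apart from one asymptotic to $-\lambda c$. By Proposition 2, it allows individual gains on $\Sigma_{\rm fix}$.

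The negative statements follow from Proposition 3 with the agents (7). Indeed, whatever $\tau$ and $g^\star$ are proposed, each example can be realized with all gains above $g^\star$. Items 2 and 3 cover every admissible $K_0$. ∎

## V. Conclusions

The common gain parameter in [1] is an essential hypothesis for agents of order two or more. With a suitable gain vector, it can be relaxed to a spread that is exponential in $\tau\underline g$, and in general no further. For Riccati gains, a dwell time removes this restriction exactly up to order two, and a fixed topology exactly up to order three.

The constants $c^\star$ and $\alpha$ come from a compactness argument and are not explicit. In particular, the positive results may need a smaller $\mu$ than admissibility alone requires. The two switching examples use directed graphs, and we have not determined the critical orders for undirected switching networks.
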